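# Instance-Optimal Bayesian Estimation for Sparse Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one estimator for random dot product graphs can, at every latent position matrix, do as well as the best permutation-equivariant estimator designed for that matrix. This benchmark covers spectral embeddings, likelihood methods and Bayes rules that know the latent distribution. We consider $n$ nonnegative latent positions in a fixed dimension $d\ge2$, with squared norms at most a known $\rho\in[1/n,1/4]$, and write $\Delta=n\rho$. There is no eigenvalue or separation condition. Under a Dirichlet process prior, the posterior mean of the edge probability matrix and its spectral embedding attain the benchmark whenever $\Delta\le n^{1/(d+1)}/\log^2n$, up to an additive error of smaller order than the usual rate. This range includes bounded degrees. If the benchmark must use a graph from which a vanishing fraction of the edges has been deleted, then it is attainable if and only if $\Delta=o(n^{2/d})$. For $C\log n\le\Delta\le cn^{2/d}$, the minimax relative regret for the edge probabilities, averaged over sparsity levels, is $\Delta^{d/2}/n$ up to logarithmic factors. We make no claim of computational efficiency.

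## 1 Introduction

Many analyses of network data begin by representing each vertex as a point in Euclidean space. Latent position graphs (Hoff et al., 2002) provide a statistical model for this step. In the random dot product graph (Young and Scheinerman, 2007), the probability of an edge is the inner product of the positions of its endpoints. The model contains assortative block models and their degree-corrected and mixed-membership versions; see Athreya et al. (2018) for a survey.

The standard estimators are the adjacency and Laplacian spectral embeddings (Sussman et al., 2014; Tang and Priebe, 2018). Xie and Xu (2019) asked whether a Bayesian use of the Bernoulli likelihood can do better. Their *posterior spectral embedding* gives the positions independent draws from a fixed prior. It attains the rate $1/n$ for the average squared error in dense, well-conditioned graphs. Later work obtained efficient limiting covariances from one-step, surrogate and maximum likelihood estimators (Xie and Xu, 2023; Wu and Xie, 2022; Li et al., 2023), and minimax bounds in other norms (Yan and Levin, 2023). The efficiency results require growing degrees and a lower bound on the smallest signal eigenvalue.

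None of these results says that a method is the right one for a given graph. When the positions form clusters or lie near a curve, an estimator that exploits this can beat an efficient one. When degrees are bounded, every reasonable estimator has the same rate, and only the exact risk distinguishes them.

We therefore use a stronger benchmark, taken from the compound decision theory of Robbins (1951). An estimator is *equivariant* if relabelling the vertices relabels its output. Any method that ignores the names of the vertices has this property. At each latent position matrix $X$, we compare with the smallest risk of an equivariant estimator that may be designed with knowledge of $X$. We call the excess over this risk the *regret*.

Our procedure is the posterior spectral embedding with its fixed prior replaced by a Dirichlet process. Let $\Delta$ be the bound on the expected degrees defined in Section 2. We prove three results for nonnegative positions in a fixed dimension $d\ge2$.

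1. If $\Delta\le n^{1/(d+1)}/\log^2n$, the regret is negligible relative to the usual rate at **every** $X$. This holds both for edge probabilities and for latent positions (Theorem 2).
2. The conclusion extends to $\Delta=o(n^{2/d})$ for a leave-one-out version of the posterior mean. Here we either average over a vanishing window of sparsity levels or delete a vanishing fraction of the edges (Theorem 3).
3. No estimator achieves this when $\Delta\gtrsim n^{2/d}$. Below this threshold, the averaged regret of our estimator of the edge probabilities is optimal up to logarithms, provided $\Delta\ge C\log n$ (Theorem 1 and Corollary 1).

The closest earlier results concern independent observations. Jiang and Zhang (2009) and Greenshtein and Ritov (2009) studied compound regret for normal means. Datta (1991) and Ignatiadis and Kankanala (2026) showed that hierarchical Bayes rules have small compound regret. The latter paper uses Dirichlet processes and the equivariant benchmark. For Gaussian spiked matrices with fixed limiting priors, Zhong et al. (2022) match the message passing algorithm that knows those priors. For block models, Suwan et al. (2016) proposed an empirical Bayes method, and Abbe and Sandon (2015) recovered communities without knowing the parameters. We know of no published comparison with all equivariant estimators that is uniform over random dot product graphs.

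The main new step bounds the Kullback–Leibler divergence between a randomly relabelled graph and the prior marginal. Up to logarithms it is at most $\Delta^{d/2}$, although $X$ has $nd$ free parameters. The proof uses the edge colouring of Ball et al. (2011) and moment matching as in Ghosal and van der Vaart (2001). It also uses a permanent inequality related to those of Anari et al. (2021) and Han and Niles-Weed (2024). The passage from divergence to regret adapts ideas of Atar and Weissman (2012) and Yang and Barron (1999). The treatment of latent positions adapts overlap concentration (Montanari, 2008; Barbier, 2021).

Section 2 defines the benchmark and gives the lower bound. Section 3 presents the estimator and its guarantees. Section 4 applies them to random latent positions and block models, and Section 5 discusses limitations. Proofs are in the supplementary material.

**Notations:** The letter $e$ denotes a pair $(i,j)$ with $i\le j$. A graph $y$ is identified with its adjacency matrix and with its edge set. It has $|y|$ edges, $y+e$ is obtained by adding $e$, and $y_{-e}$ omits the entry $e$. We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$, $\lambda_k$ for the $k$th largest eigenvalue, $\mathbb O(d)$ for the orthogonal group, and $Gf=\int f\,dG$. For symmetric $B$, its spectral embedding is $S(B)=Q\Lambda^{1/2}$. Here $Q$ contains eigenvectors for $\lambda_1(B),\dots,\lambda_d(B)$, chosen uniformly at random among the valid choices, and $\Lambda$ contains the positive parts of these eigenvalues. Constants $c,C$, and those in $\lesssim$, depend only on $d$ and the density $\pi_x$ of Section 3. All statements hold for $n$ larger than such a constant.

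## 2 Preliminaries

Let $\mathcal X=\{x\in\mathbb R^d:x\ge0,\ \|x\|_2\le1\}$ and $\mathcal X_\rho=\sqrt\rho\,\mathcal X$. For $X=[x_1,\dots,x_n]^{\mathrm T}\in\mathcal X_\rho^n$, put $P=XX^{\mathrm T}$. We write $Y\sim\mathrm{RDPG}(X)$ if $Y$ has the law
$$p(y\mid X)=\prod_eP_e^{y_e}(1-P_e)^{1-y_e}.$$
**Throughout, $d\ge2$ is fixed and $\rho\in[1/n,1/4]$ is known.** We set
$$\Delta=n\rho,\qquad\theta=\Delta^{d/2}/n.$$

**Example (Assortative block model).** Suppose there are $d$ blocks, with edge probabilities $a/n$ within blocks and $b/n$ between them, where $a\ge b\ge0$. The block probability matrix has an entrywise nonnegative symmetric square root. Its rows are latent positions in $\mathcal X_\rho$ for any $\rho\ge a/n$.

We consider two risks,
$$R_1(\widehat P;X)=\mathbb E_X\|\widehat P-P\|_{\mathrm F}^2,\qquad R_2(\widehat X;X)=\mathbb E_X\inf_{W\in\mathbb O(d)}\|\widehat X-XW\|_{\mathrm F}^2,$$
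and measure errors against the scales
$$s_1(X)=\Delta,\qquad s_2(X)=\min\{\sqrt\Delta,\ \Delta/\lambda_d(P)\}\ge1.$$
Lemma A.3 gives estimators with $R_j\lesssim s_j$ at every $X$. If $\lambda_d(P)\asymp\Delta$, then $s_2\asymp1$. This is the rate of Xie and Xu (2019), whose loss is ours divided by $n$.

For a permutation $\sigma$, let $X^\sigma$ and $y^\sigma$ denote the relabelled matrices. A possibly randomized estimator $T$ is equivariant if $T(y^\sigma)$ has the law of $T(y)^\sigma$ for all $y$ and $\sigma$. Define
$$R_j^*(X)=\inf_{T\text{ equivariant}}R_j(T;X),\qquad\operatorname{Reg}_j(T;X)=R_j(T;X)-R_j^*(X).$$
The infimum is taken separately for each $X$. For instance, $R_j^*(X)=0$ if all rows of $X$ are equal.

**Remark 1 (The permutation model).** Let $\sigma$ be uniform and $Y\mid\sigma\sim\mathrm{RDPG}(X^\sigma)$. An equivariant estimator has the same risk in this *permutation model* as at $X$. Any estimator becomes equivariant if we relabel its input at random and undo the relabelling on its output. This does not change its risk in the permutation model. Hence $R_j^*(X)$ is the Bayes risk of that model.

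**Remark 2 (Deleting edges).** Keeping each edge independently with probability $t$ turns $\mathrm{RDPG}(X)$ into $\mathrm{RDPG}(\sqrt tX)$. Let $R_{j,\varepsilon}^*(X)$ be the benchmark for estimating $P$ or $X$ after each edge has been deleted with probability $\varepsilon$. Thus
$$R^*_{1,\varepsilon}(X)=\frac{R_1^*(\sqrt{1-\varepsilon}\,X)}{(1-\varepsilon)^2},\qquad R^*_{2,\varepsilon}(X)=\frac{R_2^*(\sqrt{1-\varepsilon}\,X)}{1-\varepsilon}.$$
Both are nondecreasing in $\varepsilon$, because deleting edges preserves equivariance.

We first show that some regret is unavoidable, even for well-conditioned positions.

**Theorem 1.** *Suppose $\Delta\ge C\log n$ for a sufficiently large constant $C$. There are a finite set $\mathcal F\subset\mathcal X_\rho^n$, on which $\lambda_d(XX^{\mathrm T})\gtrsim\Delta$, and numbers*
$$a_1\gtrsim\Delta\min(1,\theta),\qquad a_2\gtrsim\min(1,\theta),$$
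*such that for $j=1,2$, every $t\in[1/2,1]$ and every estimator $T$,*
$$\max_{X\in\mathcal F}R_j^*(\sqrt tX)\le a_j,\qquad\frac1{|\mathcal F|}\sum_{X\in\mathcal F}R_j(T;\sqrt tX)\ge5a_j.$$

In particular, the benchmark is unattainable in dense graphs. The graph locates each point of $\mathcal X$ to within about $\Delta^{-1/2}$, so there are about $\Delta^{d/2}$ distinguishable locations. When there are as many locations as vertices, knowing the unordered list of positions gives an advantage that no estimator can recover from the data.

## 3 A Hierarchical Posterior Spectral Embedding

Let $\pi_x$ be a probability density on $\mathcal X$ that is bounded away from zero. Define the prior $\Pi$ on $X$ by
$$\alpha\sim\mathrm{Unif}\{1,\dots,n\},\qquad G\mid\alpha\sim\mathrm{DP}(\alpha\pi_x),\qquad z_1,\dots,z_n\mid G\overset{\mathrm{iid}}\sim G,\qquad x_i=\sqrt{r\rho}\,z_i.$$
Here DP is the Dirichlet process (Ferguson, 1973), and $r\sim\mathrm{Unif}(0,1)$ is independent of everything else. The prior is only a device: the true $X$ is a fixed, arbitrary element of $\mathcal X_\rho^n$.

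The posterior mean and its leave-one-out version are the symmetric matrices
$$\overline P_e=\mathbb E_\Pi(P_e\mid Y),\qquad\widetilde P_e=\mathbb E_\Pi(P_e\mid Y_{-e}).$$
As in Xie and Xu (2019), we estimate the positions by spectral embedding of the posterior mean. All these estimators are equivariant. Put
$$K_n=(\Delta+\log n)^{d/2}(\log n)^{1+d/2}.$$

**Theorem 2.** *Let $\xi=K_n\sqrt{\Delta\log n/n}$ and suppose $\xi\le1$. Then for every $X\in\mathcal X_\rho^n$,*
$$\operatorname{Reg}_1(\overline P;X)\lesssim\xi^{1/2}s_1(X),\qquad\operatorname{Reg}_2\{S(\overline P);X\}\lesssim\xi^{1/8}s_2(X).$$
*In particular, both regrets are $o(s_j)$ uniformly in $X$ if $\Delta\le n^{1/(d+1)}/\log^2n$.*

In this range, no equivariant method improves on the posterior at any $X$ by a fixed fraction of the usual rate. The matrix $X$ may be rank deficient, edge probabilities may vanish, and the degrees may be bounded.

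The next theorem reaches the threshold of Theorem 1.

**Theorem 3.** *Suppose $\theta\le\theta_0$ for a sufficiently small constant $\theta_0$. Put $\bar\theta=\min\{K_n/n,\ \theta^{1/(2d)}\}$ and let $\bar\theta\le\varepsilon\le1/2$. Then for every $X\in\mathcal X_\rho^n$,*
$$\frac1\varepsilon\int_{1-\varepsilon}^1\operatorname{Reg}_1(\widetilde P;\sqrt tX)\,dt\lesssim\frac{\bar\theta}{\varepsilon}\,s_1(X),\qquad\frac1\varepsilon\int_{1-\varepsilon}^1\operatorname{Reg}_2\{S(\widetilde P);\sqrt tX\}\,dt\lesssim\Big(\frac{\bar\theta}{\varepsilon}\Big)^{1/4}s_2(X).$$
*Further, draw $t\sim\mathrm{Unif}[1-\varepsilon,1]$, keep each edge of $Y$ with probability $t$, and compute $T_1=\widetilde P/t$ and $T_2=S(\widetilde P)/\sqrt t$ from the resulting graph. Then $R_j(T_j;X)-R^*_{j,\varepsilon}(X)$ satisfies the corresponding bound above.*

**Corollary 1.** *(i) Fix $j\in\{1,2\}$. There exist $\varepsilon_n\to0$ and estimators $T_n$ such that*
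$$R_j(T_n;X)\le R^*_{j,\varepsilon_n}(X)+o(1)\,s_j(X)\quad\text{uniformly in }X\in\mathcal X_\rho^n$$
*if and only if $\Delta=o(n^{2/d})$.*

*(ii) If $\Delta\ge C\log n$ and $\theta\le\theta_0$, then*
$$\frac{\Delta^{d/2}}n\ \lesssim\ \inf_T\sup_{X\in\mathcal X_\rho^n}\frac1\Delta\int_{1/2}^1\operatorname{Reg}_1(T;\sqrt tX)\,dt\ \lesssim\ \frac{\Delta^{d/2}}n(\log n)^{1+d/2}.$$
*The upper bound is attained by $\widetilde P$.*

*Proof.* For sufficiency in (i), take $\varepsilon_n=\bar\theta^{1/2}$ in Theorem 3. For necessity, suppose $\theta\ge c$ along a subsequence. On the set $\mathcal F$ of Theorem 1 we have $R^*_{j,\varepsilon}\le4a_j$ for $\varepsilon\le1/2$, and $a_j\gtrsim s_j$. Every estimator has risk at least $5a_j$ somewhere on $\mathcal F$. For (ii), integrate Theorem 1 over $t$, and take $\varepsilon=1/2$ in Theorem 3. ∎

**Remark 3 (Unknown dimension).** Mix the priors over $d$ with weights $2^{-d}$. This adds only a constant to the divergence bounded in Proposition C.2, and Proposition C.3 is unaffected. So the guarantees for the edge probabilities hold without knowledge of $d$.

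## 4 Application: Random Latent Positions and Block Models

Xie and Xu (2019) also raised the case where the positions are drawn independently from a distribution $F$. Let $B_j(F)$ be the Bayes risk of a statistician who knows $F$.

**Corollary 2.** *Suppose $\xi\le1$. For every distribution $F$ on $\mathcal X_\rho$, possibly depending on $n$,*
$$\mathbb E_FR_1(\overline P;X)\le B_1(F)+C\xi^{1/2}\Delta,\qquad\mathbb E_FR_2\{S(\overline P);X\}\le B_2(F)+C\xi^{1/8}\mathbb E_Fs_2(X).$$

*Proof.* Since $F^{\otimes n}$ is exchangeable, the infimum defining $B_j(F)$ may be restricted to equivariant rules. Hence $\mathbb E_FR_j^*(X)\le B_j(F)$. Apply Theorem 2. ∎

Consider the block model of Section 2 with fixed $a>b$, arbitrary block proportions and bounded $\Delta$. The matrix $P$ is an affine function of the matrix that indicates which pairs share a block. Without knowing the parameters, the posterior mean attains the minimum mean squared error for $P$, up to $O\{n^{-1/4}(\log n)^{(2d+3)/4}\}$. This holds at every signal strength, including detection thresholds, and needs no formula for the minimum. The same bound holds with unknown degree corrections or mixed memberships, as long as the positions stay in $\mathcal X_\rho$.

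## 5 Discussion

For degrees between about $n^{1/(d+1)}$ and $n^{2/d}$, our guarantees involve averaging over sparsity levels or deleting edges. We do not know whether this can be avoided. The obstacle is that the benchmark might change abruptly with the sparsity level.

Our regret bounds are additive. They do not give a ratio tending to one when the benchmark is much smaller than $s_j$. The proofs use nonnegativity of the positions and a known bound $\rho$. Finally, we prove nothing about the cost of computing the posterior. Block models with many blocks are believed to have computational gaps (Abbe and Sandon, 2018), so a polynomial-time version would probably need a smaller class of competitors.

# Supplementary Material

## A A useful matrix inequality and a least squares bound

**Lemma A.1.** *Let $B,M$ be symmetric, $P=XX^{\mathrm T}$, $\lambda=\lambda_d(P)$ and $S(B)=Q\Lambda^{1/2}$. Put*
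$$u=\|B-M\|_{\mathrm F},\qquad v=\|Q^{\mathrm T}(P-M)Q\|_{\mathrm F},\qquad w=\|P-M\|_{\mathrm F}.$$
*Then, with the minimum read as $1$ if $\lambda=0$,*
$$\inf_W\|S(B)-XW\|_{\mathrm F}^2\le\sum_{k>d}\lambda_k(M)+\langle I-QQ^{\mathrm T},P-M\rangle+C(u+v)\min\Big\{1,\frac{u+w}\lambda\Big\}.$$

*Proof.* Put $A=Q^{\mathrm T}PQ$. By polar decomposition, choose $W$ with $Q^{\mathrm T}XW=A^{1/2}$. Then
$$\|S(B)-XW\|_{\mathrm F}^2=\langle I-QQ^{\mathrm T},P\rangle+\|D\|_{\mathrm F}^2,\qquad D=\Lambda^{1/2}-A^{1/2}.$$
Let $V$ contain $d$ leading eigenvectors of $M$, and put $\Gamma=VV^{\mathrm T}-QQ^{\mathrm T}$. Then
$$\langle I-QQ^{\mathrm T},M\rangle=\sum_{k>d}\lambda_k(M)+\langle M,\Gamma\rangle.$$
It remains to bound $\langle M,\Gamma\rangle+\|D\|_{\mathrm F}^2$.

Since $\langle B,\Gamma\rangle\le0$, we have $\langle M,\Gamma\rangle\le u\|\Gamma\|_{\mathrm F}\le\sqrt{2d}\,u$. The matrix $\Lambda$ is the projection of $Q^{\mathrm T}BQ$ onto the positive semidefinite cone, so $\|\Lambda-A\|_{\mathrm F}\le u+v$. The inequality of Powers and Størmer (1970) bounds $\|D\|_{\mathrm F}^2$ by the nuclear norm of $\Lambda-A$, hence by $\sqrt d(u+v)$. This settles the case $u+w\ge\lambda/4$.

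Otherwise, Weyl's inequality gives $\lambda_d(M)-\lambda_{d+1}(M)\ge\lambda/2$ and $\lambda_d(\Lambda)\ge3\lambda/4$. The curvature inequality of Vu and Lei (2013),
$$\langle M,\Gamma\rangle\ge\tfrac12\{\lambda_d(M)-\lambda_{d+1}(M)\}\|\Gamma\|_{\mathrm F}^2,$$
then yields $\langle M,\Gamma\rangle\le4u^2/\lambda$. Also,
$$\langle\Lambda-A,D\rangle=\langle\Lambda^{1/2}D+DA^{1/2},D\rangle\ge(3\lambda/4)^{1/2}\|D\|_{\mathrm F}^2,$$
so $\|D\|_{\mathrm F}^2\lesssim(u+v)^2/\lambda$. Finally, $v\le w$. ∎

Taking $M=P$ gives
$$\inf_W\|S(B)-XW\|_{\mathrm F}^2\lesssim\min\{\|B-P\|_{\mathrm F},\ \|B-P\|_{\mathrm F}^2/\lambda_d(P)\}.\tag{A.1}$$

**Lemma A.2.** *Let $\mathcal N$ be a finite set of symmetric matrices with entries in $[0,\rho]$, and let $\widehat P$ minimize $\|Y-P'\|_{\mathrm F}$ over $P'\in\mathcal N$. For every $X\in\mathcal X_\rho^n$ and $P_*\in\mathcal N$,*
$$R_1(\widehat P;X)\le3\|P_*-P\|_{\mathrm F}^2+128\rho\log\sum_{P'\in\mathcal N}\exp\Big(-\frac{\|P'-P_*\|_{\mathrm F}^2}{512\rho}\Big).$$

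*Proof.* For $A\in\mathcal N-P_*$, put $f(A)=2\langle Y-P,A\rangle-\|A\|_{\mathrm F}^2/4$. Comparing the criterion at $\widehat P$ and $P_*$, and using $\|\widehat P-P_*\|_{\mathrm F}^2\le2\|\widehat P-P\|_{\mathrm F}^2+2\|P_*-P\|_{\mathrm F}^2$, gives
$$\|\widehat P-P\|_{\mathrm F}^2\le3\|P_*-P\|_{\mathrm F}^2+2\max_Af(A).$$
For $|s|\le1$ we have $\mathbb Ee^{s(Y_e-P_e)}\le e^{\rho s^2}$. With $\beta=1/(64\rho)$, this gives $\mathbb Ee^{\beta f(A)}\le e^{-\beta\|A\|_{\mathrm F}^2/8}$. Now use $\mathbb E\max_Af(A)\le\beta^{-1}\log\sum_A\mathbb Ee^{\beta f(A)}$. ∎

**Lemma A.3.** *There are estimators with $R_j\lesssim s_j(X)$ for all $X\in\mathcal X_\rho^n$. Consequently $R_j^*(X)\lesssim s_j(X)$.*

*Proof.* Let $\mathcal N$ be a maximal $\delta$-separated subset of $\{XX^{\mathrm T}:X\in\mathcal X_\rho^n\}$ in Frobenius norm, with $\delta^2=C_1\Delta$. Let $P_*\in\mathcal N$ be nearest to $P$.

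The $n\times n$ matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size $(9/\eta)^{(2n+1)r}$ (Candès and Plan, 2011, Lemma 3.1). Differences of points of $\mathcal N$ have rank at most $2d$. Hence at most $\{C(k+1)\}^{Cn}$ points of $\mathcal N$ lie within $(k+1)\delta$ of $P_*$. The sum in Lemma A.2 is therefore at most
$$1+\sum_{k\ge1}\{C(k+1)\}^{Cn}e^{-C_1k^2n/512}\le2$$
for large $C_1$. So $R_1(\widehat P;X)\lesssim\Delta$, and (A.1) gives $R_2\{S(\widehat P);X\}\lesssim s_2(X)$. The last assertion follows from Remark 1. ∎

## B Proof of the Lower Bound

*Proof of Theorem 1.* **Construction.** Let $A\ge2$ be a large constant, chosen last. Other constants in this proof do not depend on $A$ unless we say so. Put $m=\lfloor\gamma\min(n,\Delta^{d/2})\rfloor$. Here $\gamma=\gamma(A)$ is small enough that we can choose distinct points $g_1,\dots,g_m$ of the lattice $A\Delta^{-1/2}\mathbb Z^d$ in the cube $[1/(4\sqrt d),1/(2\sqrt d)]^d$.

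Let $b_1,\dots,b_d$ be the standard basis, and let $a\le1$ be a small constant. For $\omega\in\{0,1\}^m$, set
$$z_i=g_i+\omega_ia\Delta^{-1/2}b_1\qquad(i\le m).$$
Place the other vertices at $b_1,\dots,b_d$, in proportions $w_k=2k/\{d(d+1)\}$ up to rounding. Let $Z$ have rows $z_i$, and let $\mathcal F$ consist of the $2^m$ matrices $\sqrt\rho Z$. For small $\gamma$, we have $\lambda_d(ZZ^{\mathrm T})\gtrsim n$.

**Every estimator has large risk.** Changing one $\omega_i$ changes only row and column $i$ of the edge probability matrix. These entries are at least $c\rho$, and they change by at most $Ca\rho\Delta^{-1/2}$. The divergence between the two graph laws is thus at most $Ca^2\le1/8$. By Assouad's lemma, every estimator of $\omega$ has average Hamming error at least $cm$.

Suppose $\omega,\omega'$ differ in $k$ coordinates. The entries joining these $k$ vertices to the vertices at $b_1$ give $\|P_\omega-P_{\omega'}\|_{\mathrm F}^2\gtrsim\rho k$. Also,
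$$\|P_\omega-P_{\omega'}\|_{\mathrm F}\le2\sqrt\Delta\inf_W\|X_\omega-X_{\omega'}W\|_{\mathrm F}.$$
Rounding an estimator to the nearest member of the family shows that its average risk is at least $c_1\rho m$ for $j=1$, and at least $c_1m/n$ for $j=2$. These bounds hold for all $t\in[1/2,1]$.

**The benchmark is small.** We claim that every row permutation $Z'$ of $Z$ satisfies
$$\|Z'Z'^{\mathrm T}-ZZ^{\mathrm T}\|_{\mathrm F}^2\gtrsim n\|Z'-Z\|_{\mathrm F}^2.\tag{B.1}$$
Let $W$ attain $n\eta^2=\inf_W\|Z'-ZW\|_{\mathrm F}^2$. By (A.1), the left side of (B.1) is at least $cn^2\eta^2$.

The matrices $Z$ and $Z'$ share the moments $\mu=Z^{\mathrm T}\mathbf 1/n$ and $\Sigma=Z^{\mathrm T}Z/n$. Hence $\|W^{\mathrm T}\mu-\mu\|\le\eta$ and $\|W^{\mathrm T}\Sigma W-\Sigma\|\le2\eta$, and so
$$\|W^{\mathrm T}\Sigma^k\mu-\Sigma^k\mu\|\le(2k+1)\eta.$$
The matrix $[\mu,\Sigma\mu,\dots,\Sigma^{d-1}\mu]$ is within $O(\gamma+1/n)$ of the invertible Vandermonde matrix $(w_k^l)_{k,l\le d}$. For small $\gamma$ it follows that $\|W-I\|\lesssim\eta$. This proves (B.1).

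Apply Lemma A.2 at $\sqrt tX$, with $\mathcal N$ the set of relabellings of $tP$ and $P_*=tP$. With ties broken uniformly, this estimator is equivariant. By (B.1), the sum in that lemma is at most
$$\prod_{i=1}^n\sum_ve^{-c\Delta\|v-z_i\|^2}\le\big(1+Ce^{-cA^2}+de^{-c\Delta}\big)^m\big(1+ne^{-c\Delta}\big)^n,$$
where $v$ ranges over the distinct rows of $Z$. Since $\Delta\ge C\log n$,
$$R_1^*(\sqrt tX)\lesssim\rho(me^{-cA^2}+1/n).$$
By (A.1), $R_2^*(\sqrt tX)$ satisfies the same bound divided by $\Delta$. For large $A$, the theorem follows with $a_1=c_1\rho m/5$ and $a_2=c_1m/(5n)$. ∎

## C Proofs for Section 3

Let $q(y)=\int p(y\mid X')\,\Pi(dX')$ be the prior marginal. Let $p_X$ be the law of $Y$ in the permutation model, and put
$$\mathcal D(X)=\mathrm{KL}(p_X\,\|\,q).$$
We first bound $\mathcal D(X)$, and then show that it controls the regret.

### C.1 Bounding the marginal likelihood from below

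Let $q_1$ be the marginal when $r$ is fixed at $1$. For $r\ge1-n^{-2}$ we have $p(y\mid\sqrt rX')\ge r^{|y|}p(y\mid X')\ge p(y\mid X')/4$. Hence
$$q\ge q_1/(4n^2).\tag{C.1}$$
For a distribution $G$ on $\mathcal X_\rho$, write $q_G(y)=\int p(y\mid X')\,G^{\otimes n}(dX')$.

**Lemma C.1.** *If $G$ is supported on $m\le n$ points, then $q_G(y)\le n^{Cm}q(y)$ for all $y$. Moreover, $q(y)\ge n^{-Cn^2}$.*

*Proof.* By (C.1), at the cost of a factor $4n^3$ we may fix $r=1$ and $\alpha=1$. The ties among $x_1,\dots,x_n$ then form a given partition with block sizes $n_k$ with probability $\prod_k(n_k-1)!/n!$. Given the partition, the distinct values are independent draws from the rescaled $\pi_x$.

Let $G$ have atoms $v_k$ with weights $g_k$. Consider an assignment of vertices to atoms with counts $n_k$. Its probability is $\prod_kg_k^{n_k}\le\prod_kn_k!/n!$. This is at most $n^m$ times the prior probability of the partition that it induces.

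Put $\eta=n^{-3}$. Given this partition, with probability at least $n^{-Cm}$ the value of every block $k$ lies in
$$(1-\eta)v_k+\sqrt\rho\,[0,\eta/\sqrt d]^d\subset\mathcal X_\rho.$$
On this event, each edge probability and its complement are at least $1-2\eta$ times their values under the assignment. The likelihood therefore falls by at most a constant factor. Each partition arises from at most $m^m$ assignments, so summing over assignments proves the first claim. For the second, take a single atom of squared norm $\rho$. ∎

### C.2 The divergence from the permutation model

**Proposition C.2.** *For all $X\in\mathcal X_\rho^n$, we have $\mathcal D(X)\lesssim K_n$. If $\theta\le\theta_0$, then also $\mathcal D(X)\lesssim n\theta^{1/(2d)}$.*

*Proof of the first bound.* We attach to each vertex a hidden type that takes few values. The types will carry essentially all the information about $X$.

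**Step 1: coloured edges.** For each pair $e=(i,j)$, draw $k$ parallel edges with probability $(1-P_e)P_e^k$, $k\ge0$. Give each of them colour $l\le d$ independently, with probability $x_{il}x_{jl}/P_e$. The pairs with $k\ge1$ form a graph with law $\mathrm{RDPG}(X)$. Let $\gamma_{il}$ count the edges of colour $l$ at vertex $i$, with loops counted twice. Then
$$\mathbb P_X(y,\gamma)=c(y,\gamma)\,e^{-H(X)}\prod_{i,l}x_{il}^{\gamma_{il}},\qquad H(X)=-\sum_e\log(1-P_e),$$
where $c(y,\gamma)\ge0$ does not depend on $X$.

Let $J=\lceil2\log n\rceil$. Expanding in monomials gives a map $\psi:\mathcal X_\rho\to\mathbb R^{d'}$, with $d'\le(J+1)^d$, such that
$$\psi(x)^{\mathrm T}\psi(x')=\sum_{k=1}^J(x^{\mathrm T}x')^k/k,\qquad\|\psi(x)\|^2\le2\rho.$$
The omitted part of the series for $-\log(1-x^{\mathrm T}x')$ is at most $n^{-2}$. So, with $\Psi(X)=\sum_i\psi(x_i)$,
$$0\le H(X)-\tfrac12\|\Psi(X)\|^2\le\Delta+1\le2\Delta.\tag{C.2}$$

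**Step 2: reducing the number of types.** Put $\mu(x)=n\sqrt\rho\,x$ for $0\le x\le\sqrt\rho$, so that $\mu(x)\le\Delta$. Let $h(x)$ be the largest power of two with $h(x)^2\le\mu(x)/\log n$, or $1$ if there is none. If $\nu$ is Poisson with mean $\mu=\mu(x)$ and $h=h(x)$, Fourier inversion gives, for every integer $a$,
$$|h\,\mathbb P(\nu\equiv a\bmod h)-1|\le(h-1)e^{-8\mu/h^2}\le n^{-7}.\tag{C.3}$$

Write $\mu_{il}=\mu(x_{il})$ and $h_{il}=h(x_{il})$. Given the coloured graph, draw independent Poisson variables $\nu_{il}$ with means $\mu_{il}$, each conditioned so that $h_{il}$ divides $g_{il}=\gamma_{il}+\nu_{il}$. The *type* of vertex $i$ is $\tau_i=(h_{il},g_{il})_{l\le d}$. For a type $a=(h_l,g_l)_{l\le d}$, and for $\tau=(\tau_1,\dots,\tau_n)$, define
$$\varphi_a(x)=\prod_l\mathbf 1\{h(x_l)=h_l\}\,x_l^{g_l}e^{-\mu(x_l)},\qquad\Phi_\tau(X)=e^{-\|\Psi(X)\|^2/2}\prod_i\varphi_{\tau_i}(x_i).$$
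The Poisson probability of $\nu_{il}$ depends on $x_{il}$ through $x_{il}^{\nu_{il}}e^{-\mu_{il}}$. By (C.2) and (C.3), there are therefore $b(y,\tau)\ge0$, not depending on $X$, such that
$$\tfrac12e^{-2\Delta}\,b(y,\tau)\Phi_\tau(X)\le\mathbb P_X(y,\tau)\le2\,b(y,\tau)\Phi_\tau(X)\qquad\text{for all }X\in\mathcal X_\rho^n.\tag{C.4}$$

The number $k$ of edges of colour $l$ on the pair $(i,j)$ satisfies
$$\mathbb E2^k=\{1-x_{il}x_{jl}/(1-P_{ij})\}^{-1}\le e^{2x_{il}x_{jl}}.$$
Also $\sum_jx_{il}x_{jl}\le\mu_{il}$, and $\mathbb E(2^{\nu_{il}}\mid\gamma)\le2ne^{\mu_{il}}$ by (C.3). Hence $\mathbb E2^{g_{il}/2}\le2ne^{3\mu_{il}}$.

Since $\mu_{il}<4h_{il}^2\log n$, with probability at least $1-n^{-3}$ we have $g_{il}\le Ch_{il}^2\log n$ for all $i,l$. For each $h$, this leaves $O(h\log n)$ multiples of $h$. Summing over the possible powers of two, all types then lie in a fixed set $\mathcal T$ of size at most
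$$N=\big\lceil C\{(\Delta+\log n)\log n\}^{d/2}\big\rceil.$$
Note that $d'+\Delta\lesssim N$, because $d\ge2$.

**Step 3: replacing the permutation by independent sampling.** Fix $\tau\in\mathcal T^n$. We claim that there is a distribution $G_\tau$, supported on at most $N+d'+1$ rows of $X$, such that
$$\mathbb E_\sigma\Phi_\tau(X^\sigma)\le(n+1)^Ne^\Delta\int\Phi_\tau\,dG_\tau^{\otimes n}.\tag{C.5}$$
It will depend on $\tau$ only through the counts $n_a=\#\{i:\tau_i=a\}$.

Let $G$ be the empirical distribution of the rows of $X$. We may assume $G\varphi_{\tau_i}>0$ for all $i$, since otherwise the left side vanishes. For $s\in\mathbb R^{d'}$, put
$$f_a(x)=\varphi_a(x)e^{-s^{\mathrm T}\psi(x)},\qquad V(s)=\tfrac12\|s\|^2+\sum_i\log Gf_{\tau_i}.$$
The function $V$ is smooth and tends to infinity with $\|s\|$. Choose $s$ to minimize it, so that
$$s=\sum_iG(\psi f_{\tau_i})/Gf_{\tau_i}.\tag{C.6}$$
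For every $X'$, completing the square gives
$$\Phi_\tau(X')=e^{\|s\|^2/2}\,e^{-\|\Psi(X')-s\|^2/2}\prod_if_{\tau_i}(x_i').\tag{C.7}$$

We first bound the left side of (C.5). Let $a$ range over the types that occur in $\tau$. The quantity
$$\frac{n!}{\prod_an_a!}\,\mathbb E_\sigma\prod_if_{\tau_i}(x_{\sigma(i)})$$
is the coefficient of $\prod_au_a^{n_a}$ in the polynomial $\prod_j\sum_au_af_a(x_j)$. All coefficients of this polynomial are nonnegative. At $u_a=n_a/(nGf_a)$, its value is at most $(\sum_au_aGf_a)^n=1$, by the arithmetic–geometric mean inequality. So the coefficient is at most $\prod_a(nGf_a/n_a)^{n_a}$.

The method of types (Cover and Thomas, 2006, Chapter 11) gives
$$\frac{n!}{\prod_an_a!}\prod_a(n_a/n)^{n_a}\ge(n+1)^{-N}.$$
Dropping the middle factor in (C.7), we obtain $\mathbb E_\sigma\Phi_\tau(X^\sigma)\le(n+1)^Ne^{V(s)}$.

For the right side, use Carathéodory's theorem to choose $G_\tau$ on at most $N+d'+1$ rows. We require it to agree with $G$ on the functions $f_a$ and on the $d'$ coordinates of $\psi\sum_if_{\tau_i}/Gf_{\tau_i}$. Let $x_i'$ be independent, with laws proportional to $f_{\tau_i}\,dG_\tau$. By (C.6), $\mathbb E\Psi(X')=s$, and hence $\mathbb E\|\Psi(X')-s\|^2\le2\Delta$. By (C.7) and Jensen's inequality,
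$$\int\Phi_\tau\,dG_\tau^{\otimes n}=e^{V(s)}\,\mathbb Ee^{-\|\Psi(X')-s\|^2/2}\ge e^{V(s)-\Delta}.$$
This proves (C.5).

**Step 4: summation.** Put $p'(y)=\mathbb E_\sigma\mathbb P_{X^\sigma}(y,\ \tau\in\mathcal T^n)$. There are at most $(n+1)^N$ different distributions $G_\tau$. By (C.4), (C.5) and Lemma C.1,
$$p'(y)\le4(n+1)^{2N}e^{3\Delta}\max_\tau q_{G_\tau}(y)\le n^{CN}q(y).$$
The remainder $p_X-p'$ is nonnegative and has mass at most $n^{-3}$. Convexity of the divergence and the bound $q\ge n^{-Cn^2}$ now give
$$\mathcal D(X)\le CN\log n+1+Cn^{-1}\log n\lesssim K_n.\qquad∎$$

*Proof of the second bound.* Let $L=\lceil\Delta^{1/2}\theta^{-1/(2d)}\rceil$, $h=1/L$ and $\alpha=L^d$. For small $\theta_0$, the number $h$ is small and $\alpha\le2^dn\sqrt\theta\le n$. By (C.1), at a cost of $O(\log n)$ in divergence we may fix this $\alpha$ and take $r=1$.

Write $u_{il}=(x_{il}/\sqrt\rho)^{1/2}$, so that $\|u_i\|_4\le1$. Put $k_{il}=\lfloor(1-2dh)u_{il}/h\rfloor+1$, and assign vertex $i$ to the cell
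$$\mathcal C_{k_i}=\{z:\sqrt{z_l}\in[k_{il}h,(k_{il}+1)h)\text{ for all }l\}.$$
The coordinatewise square root $u'$ of any point in this cell satisfies
$$(1-2dh)u_{il}\le u'_l\le(1-2dh)u_{il}+2h.$$
In particular, the cell lies in $\mathcal X$ and $k_i\in\{1,\dots,L\}^d$.

Move each $x_i/\sqrt\rho$ to an arbitrary point of its cell, and let $P'$ be the new edge probability matrix. Since $P_{ij}^{1/2}=\sqrt\rho\,(\sum_lu_{il}^2u_{jl}^2)^{1/2}$, we have
$$P'_e\ge P_e/2,\qquad|\sqrt{P_e'}-\sqrt{P_e}|\lesssim\sqrt\rho\,h.$$
The divergence between the two graph laws is thus at most $C\sum_e(P_e-P'_e)^2/P'_e\lesssim n\Delta h^2$.

Let $n_k$ count the vertices assigned to $\mathcal C_k$. Let $\mathcal E$ be the prior event that exactly $n_k$ of the $z_i$ fall in $\mathcal C_k$ for every $k$. Put $\alpha_k=\alpha\pi_x(\mathcal C_k)$, so that $\alpha_k\gtrsim\prod_l(k_l/L)$. The Dirichlet–multinomial formula gives
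$$\Pi(\mathcal E\mid\alpha)\ge\binom{n+\alpha-1}{n}^{-1}\prod_{k:n_k>0}\frac{\alpha_k}{n_k}.$$
There are at most $\alpha$ occupied cells, so $\sum_k\log n_k\le\alpha\log(en/\alpha)$. Since $\sum_{k=1}^L\log(L/k)\le L$, we also have $\sum_k\log(1/\alpha_k)\lesssim\alpha$. Hence $-\log\Pi(\mathcal E\mid\alpha)\lesssim\alpha\log(en/\alpha)$.

Given $\mathcal E$, the assignment of vertices to cells is uniform among those with these counts. It can therefore be coupled with the assignment for $X^\sigma$. Joint convexity of the divergence yields
$$\mathcal D(X)\lesssim n\Delta h^2+\alpha\log(en/\alpha)+\log n\lesssim n\{\theta^{1/d}+\sqrt\theta\log(1/\theta)\}+\log n.$$
This is $O(n\theta^{1/(2d)})$, because $\theta\ge1/n$. ∎

### C.3 From divergence to regret

**Proposition C.3.** *Let $X\in\mathcal X_\rho^n$ and $0<\varepsilon\le1/2$. Take either*
$$B=\widetilde P,\quad\omega=\frac{\mathcal D(X)}{n\varepsilon}+\rho,\qquad\text{or}\qquad B=\overline P,\quad\omega=\frac{\mathcal D(X)}{n\varepsilon}+\rho\Delta.$$
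*With $\omega'=\omega+(n\varepsilon)^{-1/2}$,*
$$\frac1\varepsilon\int_{1-\varepsilon}^1\operatorname{Reg}_1(B;\sqrt tX)\,dt\lesssim\omega\Delta,\qquad\frac1\varepsilon\int_{1-\varepsilon}^1\operatorname{Reg}_2\{S(B);\sqrt tX\}\,dt\lesssim(\omega'+\sqrt{\omega'})\,s_2(X).$$

*Proof.* We work in the permutation model. In this proof $P$ denotes the random matrix $X^\sigma(X^\sigma)^{\mathrm T}$. Let $Y_t$ have entries $\mathbf 1\{U_e\le tP_e\}$, where the $U_e$ are independent uniform variables. Write $p_t$ for its law, and put
$$M_t=\mathbb E(P\mid Y_t),\qquad m_e=\mathbb E(tP_e\mid Y_{t,-e}).$$

**Step 1: a derivative inequality.** Differentiating the likelihood gives
$$t\,\partial_tp(y\mid\sqrt tX')=|y|\,p(y\mid\sqrt tX')-\sum_{e\notin y}p(y+e\mid\sqrt tX').\tag{C.8}$$
We use this identity twice. First, integrate it over the uniform scale $r$ of the prior. Integration by parts gives
$$\sum_{e\notin y}q(y+e)=(|y|+1)q(y)-q_1(y)\le(|y|+1)q(y).\tag{C.9}$$

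Second, let $F(t)=\mathrm{KL}(p_t\|q)$. For $y$ in the support of $p_t$ and $e\notin y$, put
$$a_e=\frac{p_t(y+e)}{p_t(y)}=\frac{m_e}{1-m_e},\qquad b_e=\frac{q(y+e)}{q(y)}=\frac{\widetilde P_e}{1-\widetilde P_e}.$$
The support does not depend on $t\in(0,1]$, and it is closed under deleting edges. Averaging (C.8) over $\sigma$ and rearranging the sum gives
$$tF'(t)=\mathbb E\sum_{e\notin Y_t}a_e\log(a_e/b_e).$$
Also $\mathbb E\sum_{e\notin Y_t}a_e=\mathbb E|Y_t|$. Together with (C.9), this yields
$$I(t):=\mathbb E\sum_{e\notin Y_t}\{a_e\log(a_e/b_e)-a_e+b_e\}\le tF'(t)+1.$$
Since $F\ge0$, another integration by parts gives
$$\int_{1-\varepsilon}^1I(t)\,dt\le\mathcal D(X)+\varepsilon.\tag{C.10}$$

**Step 2: edge probabilities.** We have $a\log(a/b)-a+b\ge(a-b)^2/\{2\max(a,b)\}$. Since $m_e,\widetilde P_e\le\rho\le1/4$, it follows that
$$\sum_e\mathbb E(\widetilde P_e-m_e)^2\le4\rho I(t).$$

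Let $v_e=\operatorname{Var}(tP_e\mid Y_{t,-e})$, which is at most $\rho m_e$. Observing the binary variable $Y_{t,e}$ reduces this variance, on average, by $v_e^2/\{m_e(1-m_e)\}\le4\rho v_e/3$. Hence
$$\mathbb E(tP_e-m_e)^2\le(1+2\rho)\,\mathbb E(tP_e-tM_{t,e})^2.\tag{C.11}$$
Since $\widetilde P_e$ is a function of $Y_{t,-e}$,
$$\mathbb E(\widetilde P_e-tP_e)^2=\mathbb E(m_e-tP_e)^2+\mathbb E(\widetilde P_e-m_e)^2.$$
Summing over entries and using Lemma A.3,
$$\operatorname{Reg}_1(\widetilde P;\sqrt tX)\le2\rho R_1^*(\sqrt tX)+8\rho I(t)\lesssim\rho\Delta+\rho I(t).$$
By (C.10), this proves the first bound for $\widetilde P$.

For $B=\widetilde P$ or $\overline P$, Remark 1 gives
$$\operatorname{Reg}_1(B;\sqrt tX)=\mathbb E\|B-tM_t\|_{\mathrm F}^2.\tag{C.12}$$
Bayes' rule under $\Pi$ gives
$$\overline P_e-\widetilde P_e=\frac{\operatorname{Var}_\Pi(P_e\mid Y_{-e})}{\widetilde P_e(1-\widetilde P_e)}\,(Y_e-\widetilde P_e),$$
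and the fraction is at most $4\rho/3$. Thus $\mathbb E\|\overline P-\widetilde P\|_{\mathrm F}^2\lesssim n^2\rho^3=\rho\Delta^2$. This proves the first bound for $\overline P$.

**Step 3: concentration in directions chosen from the data.** Let $A=A(Y_t)$ be a matrix with $\|A\|_{\mathrm F}=1$. It may also depend on independent randomization. Put $\delta=\sqrt{\varepsilon/n}$ and $\mathcal R(t)=\mathbb E\|P-M_t\|_{\mathrm F}^2$. We show that
$$\mathbb E\langle A,P-M_t\rangle^2\le\mathcal R(t)-\mathcal R(t+\delta)+C\rho/\delta+C\rho\Delta.\tag{C.13}$$

The graph $Y_t$ arises from $Y_{t+\delta}$ by independent deletion of edges. So $M_{t+\delta}=\mathbb E(P\mid Y_t,Y_{t+\delta})$. For any $\check P$ that is a function of these two graphs, orthogonality gives
$$\mathbb E\langle A,P-M_t\rangle^2\le\mathcal R(t)-\mathcal R(t+\delta)+\mathbb E\langle A,\check P-P\rangle^2.$$
Put $g_e(x)=(1-Y_{t,e})x/(1-tx)$ and $\zeta_e=(Y_{t+\delta,e}-Y_{t,e})/\delta$, and choose
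$$\check P_e=\zeta_e+m_e/t-g_e(m_e/t).$$

Given $(P,Y_t)$, the variables $\zeta_e-g_e(P_e)$ are independent and centred, with variances at most $2\rho/\delta$. They contribute $O(\rho/\delta)$. The rest of $\check P_e-P_e$ is the increment of $x\mapsto g_e(x)-x$ between $m_e/t$ and $P_e$. On $[0,\rho]$, this map has Lipschitz constant $1$ if $Y_{t,e}=1$, and $O(\rho)$ otherwise. The squared Frobenius norm of this part therefore has expectation at most
$$C\sum_e\mathbb E\{(Y_{t,e}+\rho^2)(P_e-m_e/t)^2\}\lesssim\rho\Delta.$$
Here we used $\mathbb E(Y_{t,e}\mid P,Y_{t,-e})\le\rho$, (C.11) and Lemma A.3. This proves (C.13).

The function $\mathcal R$ is nonincreasing, and $\mathcal R(1-\varepsilon)\lesssim\Delta$. So the average of (C.13) over $t\in[1-\varepsilon,1]$ is at most
$$C(\delta\Delta/\varepsilon+\rho/\delta+\rho\Delta)\lesssim\Delta\{(n\varepsilon)^{-1/2}+\rho\}.\tag{C.14}$$

**Step 4: latent positions.** Let $\widehat X$ be any estimator, and let $Q'\in\mathbb R^{n\times d}$ have orthonormal columns whose span contains those of $\widehat X$. The loss of $\widehat X$ is at least $\langle I-Q'Q'^{\mathrm T},tP\rangle$. Conditioning on $Y_t$ gives
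$$R_2^*(\sqrt tX)\ge\mathbb E\sum_{k>d}\lambda_k(tM_t).$$

Apply Lemma A.1 to $B$, $tM_t$ and $tP$. The inner product term has mean zero. Hence
$$\operatorname{Reg}_2\{S(B);\sqrt tX\}\lesssim\mathbb E\big[(u+v)\min\{1,(u+w)/\lambda_d(P)\}\big].$$
On average over $t$, we have $\mathbb Eu^2\lesssim\omega\Delta$ by (C.12), and $\mathbb Ew^2\lesssim\Delta$ by Lemma A.3. Applying (C.14) to the $d^2$ outer products of columns of $Q$ gives $\mathbb Ev^2\lesssim\omega'\Delta$ on average. By the Cauchy–Schwarz inequality, the average regret is at most
$$C\sqrt{\omega'\Delta}\,\min\big\{1,\sqrt{(1+\omega')\Delta}/\lambda_d(P)\big\}\lesssim(\omega'+\sqrt{\omega'})\,s_2(X).\qquad∎$$

### C.4 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* Since $d\ge2$ and $\Delta\ge1$, we have $1/n\le\rho\le\theta\le\bar\theta$. By Proposition C.2, the quantities in Proposition C.3 for $\widetilde P$ satisfy $\omega\lesssim\bar\theta/\varepsilon$ and $\omega'\lesssim(\bar\theta/\varepsilon)^{1/2}$. This gives the two integrated bounds.

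The risk of $T_1$ is the average of $t^{-2}R_1(\widetilde P;\sqrt tX)$ over $t$. By Remark 2, $t^{-2}R_1^*(\sqrt tX)\le R^*_{1,\varepsilon}(X)$ for $t\ge1-\varepsilon$. So $R_1(T_1;X)-R^*_{1,\varepsilon}(X)$ is at most four times the average regret. The argument for $T_2$ is the same. ∎

*Proof of Theorem 2.* We use a window of sparsity levels so narrow that the law of the graph barely changes across it. Put $\eta=\sqrt\xi$ and $\varepsilon=\eta/\sqrt{n\Delta\log n}$. For $t\in[1-\varepsilon,1]$, Taylor expansion gives
$$\log\frac{p(y\mid\sqrt tX)}{p(y\mid X)}=(1-t)U(y)+O\{\varepsilon^2(|y|+n\Delta)\},\qquad U(y)=\sum_e\frac{P_e-y_e}{1-P_e}.$$
Under either law, $U$ has variance $O(n\Delta)$ and mean $O(\varepsilon n\Delta)=O(\sqrt{n\Delta})$. By Bernstein's inequality, the event
$$\{|U|\le C\sqrt{n\Delta\log n},\ |y|\le Cn\Delta\}$$
has probability at least $1-n^{-5}$ under both. On this event the likelihood ratio is $1+O(\eta)$. The two expectations of any function with values in $[0,Cn^2]$ therefore agree up to a factor $1+O(\eta)$ and an additive $O(n^{-3})$.

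In the definition of $R_j^*$, we may restrict to estimators with entries in $[0,\rho]$ for $j=1$, and with $\|\widehat X\|_{\mathrm F}^2\le\Delta$ for $j=2$. Indeed, projection onto these sets preserves equivariance and does not increase the loss. Our own estimators have $\overline P_e\in[0,\rho]$ and $\|S(\overline P)\|_{\mathrm F}^2\le d\Delta$.

For all these estimators, the losses are $O(n^2)$. Replacing the target $X$ by $\sqrt tX$ changes the two losses by $O(\varepsilon\Delta^2)$ and $O(\varepsilon\Delta)$ respectively. Both changes are $O(\eta s_j)$. Writing $T$ for $\overline P$ or $S(\overline P)$, we obtain
$$R_j(T;X)\le(1+C\eta)R_j(T;\sqrt tX)+C\eta s_j(X),$$
$$R_j^*(\sqrt tX)\le(1+C\eta)R_j^*(X)+C\eta s_j(X).$$
Since $R_j^*(X)\lesssim s_j(X)$, it follows that
$$\operatorname{Reg}_j(T;X)\lesssim\operatorname{Reg}_j(T;\sqrt tX)+\eta s_j(X).$$

Average this over $t$, and apply Propositions C.2 and C.3. We have $K_n/(n\varepsilon)=\sqrt\xi$, $\rho\Delta\le\xi$ and $(n\varepsilon)^{-1/2}\le\xi^{1/4}$. Thus $\omega\lesssim\xi^{1/2}$ and $\omega'\lesssim\xi^{1/4}$, which gives both bounds.

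Finally, if $\Delta\le n^{1/(d+1)}/\log^2n$, then
$$\xi^2\lesssim(\log n)^{1-d}+(\log n)^{2d+4}/n\to0.\qquad∎$$
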